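# Synthesizing Standpoints: The Decidability Frontier of Standpoint LTL over Transition Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghamov et al. represent the standpoints of standpoint linear temporal logic (SLTL) by finite transition systems and show that model checking is decidable under five semantics. We study the converse problem: given a formula and the propositions that each agent sees, are there finite systems that satisfy it? For each semantics we determine exactly which patterns of visibility make this problem decidable. We do so both for a fixed vocabulary and when the systems may use additional *signals* after the initial position. Under three of the semantics, any difference between the agents' views causes undecidability, but signals restore decidability for nested views. Under the step semantics the problem is always decidable, and it is 2EXPSPACE-complete when propositions may be hidden from the agents.

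The same algorithm decides distributed synthesis for the full branching-time logic of knowledge, with synchronous perfect recall, in hierarchical environments. The proviso is that agents may toss coins, which the better-informed agents also see. Without coins this problem is known to be undecidable.

## 1 Introduction

A standpoint formula $\langle\!\langle a\rangle\!\rangle\varphi$ says that $\varphi$ is possible in the view that agent $a$ takes of a system. Gigante, Gómez Álvarez and Lyon [8] added such modalities to LTL. Aghamov et al. [1] describe the view of $a$ by a finite transition system $\mathcal T_a$ over the set $P_a$ of propositions that $a$ sees. They distinguish five semantics by the part of the history that a modality must preserve:

– nothing, in the *step* semantics;

– everything, in the *public-history* semantics;

– the propositions in $P_a$, in the *pure observation-based* semantics;

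– those seen by all enclosing agents, in the *decremental* semantics;

– those seen by some enclosing agent, in the *incremental* semantics.

Their algorithm assumes that the systems are given. To check a specification for consistency, or to construct views that explain what agents claim, one must find them. Satisfiability of SLTL is EXPSPACE-complete [4], but that result concerns the step semantics over arbitrary sets of traces. It does not transfer to transition systems. For example, "every trace of $a$ has exactly one $p$, and $p$ is conceivable at every positive time" holds in a set of traces but in no finite transition system.

Finding the systems is a form of distributed synthesis, which faces two known obstacles. The first is incomparable information [16, 7]. The second is ignorance: van der Meyden and Wilke [14] showed that synthesis from knowledge specifications is undecidable even with one omniscient and one blind agent. Known decidable cases assume a single agent [13], broadcast communication or positive knowledge formulas [14], or agents who do not know the protocol [17, 11].

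We show that the second obstacle disappears when the solution may introduce finitely many signals of its own, with no bound on their number fixed in advance.

**Main contributions.** The *audience* of a proposition is the set of agents that see it. An *architecture* is a family of permitted audiences. We prove:

– A classification of the architectures with decidable satisfiability, for each of the five semantics, with and without signals (Theorem 3.3). Without signals, the pure observation-based, incremental and decremental semantics are decidable only when all agents see the same propositions. With signals, the first two are decidable exactly when audiences are nested. The third is decidable exactly when any two audiences are nested or disjoint.

– Decidability of synthesis for all of CTL\*K in hierarchical environments with coins, where the agents know the protocol (Theorem 4.5). For two agents, as in [14], the problem is also decidable when only the better-informed agent has coins, which are then private.

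– Space bounds for all decidable cases of Theorem 3.3 (Section 5). The bound is 2EXPSPACE for the step semantics, and otherwise $(d{+}1)$-EXPSPACE for architectures of height $d$. For every semantics except the public-history one, we give architectures on which the bound is attained when signals are allowed.

The closest work on satisfiability is that of Halpern and Vardi [10], who allow arbitrary sets of runs and abstract local states, and of Dima [5], who proves undecidability for a logic of knowledge in which agents observe prescribed propositions. Our algorithm uses the ordinal signatures of parity games [6]. Keeping a representative of least signature is familiar from positional determinacy. Keeping one best run into each state is familiar from limitedness games [2]. We need both at once, and coins allow the two to be combined. The lower bounds adapt ideas from [10, 12, 14, 16, 19].

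The appendix contains the proofs not given in the main text.

## 2 Preliminaries

**Notations for strings.** Positions start at 0, and $\rho[0..n]$ is the prefix of $\rho$ that ends at $n$. For a word $\rho$ over $2^P$ and $R\subseteq P$, the word $\rho|_R$ is its letterwise intersection with $R$.

**Transition systems.** A transition system over $R$ has finitely many states labeled by subsets of $R$, a total transition relation and, as in the structures of [1], one initial state. $\mathit{Traces}(\mathcal T)$ is the set of label sequences of its infinite initial paths. By König's lemma, a word is a trace iff each of its prefixes is a prefix of a trace.

**Automata.** NBA stands for nondeterministic Büchi automaton and DPA for deterministic parity automaton. A DPA accepts if the largest priority seen infinitely often is even. We use three standard facts.

– An LTL formula has an NBA of exponential size [20].

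– The complement of an NBA with $s$ states has a DPA with $2^{O(s\log s)}$ states and $O(s)$ priorities [15].

– Whether an NBA rejects some word is decidable in polynomial space, and if so it rejects an ultimately periodic word [18]. The algorithm guesses the word letter by letter, so letters may be bit strings and transitions may be given by a circuit.

We write 0-EXPSPACE for PSPACE.

## 3 SLTL: satisfiability over transition systems

### 3.1 Syntax and semantics

Fix a finite nonempty set $\mathit{Ag}$ of agents, a finite set $P$ of propositions, and sets $P_a\subseteq P$. SLTL extends LTL by formulas $\langle\!\langle a\rangle\!\rangle\psi$, with duals $[\![a]\!]\psi=\neg\langle\!\langle a\rangle\!\rangle\neg\psi$. A *structure* consists of a transition system $\mathcal T_0$ over $P$ and transition systems $\mathcal T_a$ over $P_a$.

We use the trace-position form of the semantics of [1]. Formulas are evaluated at $(\rho,n)\in(2^P)^\omega\times\mathbb N$ in a context $Q\subseteq P$. The LTL operators have their usual meaning and keep $Q$. We put $(\rho,n)\models^Q\langle\!\langle a\rangle\!\rangle\psi$ iff some $\rho'\in(2^P)^\omega$ satisfies

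$$\rho'|_{P_a}\in\mathit{Traces}(\mathcal T_a),\qquad \rho'[0..n]|_O=\rho[0..n]|_O,\qquad(\rho',n)\models^O\psi .$$

The observation set $O$ depends on the semantics:

| step | public | pobs | decr | incr |
|---|---|---|---|---|
| $\varnothing$ | $P$ | $P_a$ | $Q\cap P_a$ | $Q\cup P_a$ |

The initial context is $P$ for decr and $\varnothing$ otherwise. A structure is a *model* of $\varphi$ if $\varphi$ holds at position 0 of every trace of $\mathcal T_0$. We call these traces *actual*.

### 3.2 Architectures and signals

The *audience* of $p$ is $\{a:p\in P_a\}$. An *architecture* is a family $\mathcal A\subseteq 2^{\mathit{Ag}}$. It is

– *trivial* if $\mathcal A\subseteq\{\varnothing,\mathit{Ag}\}$;

– a *chain* if any two members are comparable under inclusion;

– *laminar* if any two members are comparable or disjoint.

Its *height* is the largest size of a chain of nonempty members.

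**Definition 3.1.** Let $*$ be one of the five semantics. An instance of $\mathrm{SAT}^*(\mathcal A)$ consists of $P$, sets $P_a$ for which all audiences lie in $\mathcal A$, and a formula $\varphi$. The question is whether $\varphi$ has a model.

In $\mathrm{SAT}^*_{\rm sig}(\mathcal A)$, the model may add finitely many fresh propositions, called *signals*, each with a nonempty audience from $\mathcal A$. Signals are false at position 0, both in the transition systems and in the words $\rho'$ over which modalities range. In all other respects they are ordinary propositions.

**Example 3.2.** Let $P_b=\{p\}$ and $P_a=\varnothing$. Under pobs, consider

$$\langle\!\langle b\rangle\!\rangle\mathit{true}\ \wedge\ [\![b]\!]\Box\big([\![b]\!]{\bigcirc}p\vee[\![b]\!]{\bigcirc}\neg p\big)\ \wedge\ {\bigcirc}{\bigcirc}\big(\langle\!\langle a\rangle\!\rangle\langle\!\langle b\rangle\!\rangle p\wedge\langle\!\langle a\rangle\!\rangle\langle\!\langle b\rangle\!\rangle\neg p\big).$$

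Agent $b$ can always predict $p$, but $a$ cannot tell its value at time 2. Without signals, the first two conjuncts leave $\mathcal T_b$ a single trace, so there is no model. With one signal, $\mathcal T_b$ can choose a bit at time 1 and copy it to $p$ at time 2.

**Theorem 3.3.** *For every architecture $\mathcal A$, the two problems are decidable exactly in the following cases.*

| semantics | $\mathrm{SAT}^*(\mathcal A)$ | $\mathrm{SAT}^*_{\rm sig}(\mathcal A)$ |
|---|---|---|
| step | always | always |
| public | $\mathcal A$ is a chain | $\mathcal A$ is a chain |
| pobs, incr | $\mathcal A$ is trivial | $\mathcal A$ is a chain |
| decr | $\mathcal A$ is trivial | $\mathcal A$ is laminar |

*In each decidable case, a model can be computed if one exists.*

Decidability follows from Lemma 3.5 and Theorem 4.1. Undecidability is Theorem 5.3.

### 3.3 From SLTL to history specifications

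All decidable cases reduce to one problem. Let $V$ be a finite tree with root $o$, and write $u\le v$ if $u$ lies on the path from $o$ to $v$. Each node $v$ has a finite nonempty alphabet $\Delta_v$, with $|\Delta_o|=1$. A set $Z\subseteq V\setminus\{o\}$ of *coin nodes* is given. A *choice of coins* assigns to each node a set $C_v=\{0,1\}^{m_v}$, with $m_v=0$ for $v\notin Z$.

A *$v$-letter* is a tuple $(\delta_u,c_u)_{u\le v}$ with $\delta_u\in\Delta_u$ and $c_u\in C_u$. A *$v$-history* is a nonempty finite word of $v$-letters in whose first letter all coins are zero. A *$v$-trace* is an infinite word of this kind. For $u\le v$, a $v$-history $g$ *lies over* its projection $g|_u$.

**Definition 3.4.** Formulas *of sort $v$* are evaluated at $v$-histories $g$. They are:

– tests $\delta_v=\delta$ on the last letter, and unknown predicates of sort $v$;

– formulas of a sort $u<v$, evaluated at $g|_u$;

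– Boolean combinations of formulas of sort $v$;

– $\mathsf Y\theta$, which holds if $|g|>1$ and $\theta$ holds at $g$ without its last letter;

– $\mathsf E\mathcal B$, for an NBA $\mathcal B$ whose transitions are guarded by formulas of sort $v$. It holds if, for some $v$-trace extending $g$, the automaton accepts the sequence of prefixes from $g$ onwards;

– $\mathsf M_w\theta$, for a child $w\in Z$ of $v$ and $\theta$ of sort $w$. It holds if some $w$-history over $g$ satisfies $\theta$.

A *specification* consists of $V$, the alphabets, $Z$, and finitely many formulas called *axioms*. A *solution* is a choice of coins and an interpretation of the unknowns under which every axiom holds at all histories of its sort. It is *regular* if every subformula holds on a regular set of histories.

Formulas cannot test coins, but unknowns may depend on them. The operator $\mathsf M_w$ is available only at coin nodes. The size of a specification counts its alphabets, its distinct subformulas and their automata. We write $\mathit{first}$ for $\neg\mathsf Y\mathit{true}$, and $\mathsf E\psi$ when the automaton comes from an LTL formula $\psi$.

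**Lemma 3.5.** *In each case listed in Theorem 3.3, an instance can be translated in exponential time into a family of specifications such that:*

1. *if the instance has a model, then some member has a solution;*
2. *a model can be computed from a regular solution of any member.*

*The tree has height 1 for the step semantics, and the height of $\mathcal A$ otherwise.*

Apart from the step semantics, the nodes are the audiences and the coins are the signals. The unknowns describe the prefixes of the traces of each $\mathcal T_a$. Appendix A gives the proof.

## 4 Solving history specifications

**Theorem 4.1.** *It is decidable whether a specification has a solution. If it has one, a regular solution can be computed. For trees of height at most $d$, the decision problem is in $d$-EXPSPACE.*

The algorithm removes the levels of the tree one at a time, starting with the deepest. It works on the following normal form.

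**Definition 4.2.** A *constraint system* over $V$, $(\Delta_v)$ and $Z$ provides for each node $v$:

– a finite set $\Gamma_v$ of labels;

– an $\omega$-regular language $W_v$ over the set $\prod_{u\le v}(\Delta_u\times\Gamma_u)$ of *$v$-records*;

– finitely many *demands* $(X,w,Y)$, where $X\subseteq\Gamma_v$, $Y\subseteq\Gamma_w$, and $w$ is either $v$ or a child of $v$ in $Z$.

Given coins and maps $\lambda_v$ from $v$-histories to $\Gamma_v$, the *record* of $g$ consists of its last letter without the coins and the labels $\lambda_u(g|_u)$ for $u\le v$. The coins and maps form a *solution* if, for every $v$:

**(U)** along every $v$-trace, the sequence of records belongs to $W_v$;

**(S)** if $(X,v,Y)$ is a demand of $v$ and $\lambda_v(g)\in X$, some one-letter extension of $g$ has its label in $Y$;

**(K)** if $(X,w,Y)$ is a demand of $v$ with $w\ne v$ and $\lambda_v(g)\in X$, some $w$-history over $g$ has its label in $Y$.

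A solution is *regular* if finite automata compute the maps $\lambda_v$.

We represent records by bit strings, each $W_v$ by an NBA for its complement, and transitions and demands by circuits. The size of the system is the total size of this representation, including the numbers of states.

### Generic synthesis algorithm

**Preprocessing.** We store the truth values of subformulas in the labels, together with witnesses for the formulas $\mathsf E\mathcal B$.

**Lemma 4.3.** *A specification can be translated in polynomial time into a constraint system over the same tree that is solvable iff the specification is. A regular solution of the system yields a regular solution of the specification.*

**Step of induction.** Suppose the tree has positive height. We remove all nodes of maximal depth. Once the labels of their ancestors are fixed, their conditions are independent. We therefore describe the construction for one such node $v$, with parent $u$, and perform it for all of them in parallel. "Old" refers to the system before this step.

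Take a DPA for $W_v$ with state set $Q$. We arrange that its initial state $q_0$ has no incoming transition and that every other state $q$ stores the record read last. That record consists of an old $u$-record, a letter $\delta(q)\in\Delta_v$ and a label $\gamma(q)\in\Gamma_v$.

The set of *tokens* is
$$N=Q\times\{\min,\max\}.$$
Tokens inherit stored records, priorities and transitions from their states.

We extend the label of $u$ by a relation $R\subseteq N\times N$. For a $u$-history $h$, let $N(h)$ be the set of second components of $R(h)$. Put $N(\varepsilon)=\{(q_0,\max)\}$. The following conditions are added to $W_u$. Here $h\sigma$ ranges over the nonempty prefixes of the trace, and $\sigma$ is the last letter.

**(a)** Each $(x,y)\in R(h\sigma)$ is a transition with $x\in N(h)$, and $y$ stores the old record of $h\sigma$.

**(b)** For all $x\in N(h)$ and $\delta\in\Delta_v$, some $(x,y)\in R(h\sigma)$ has $\delta(y)=\delta$. This $y$ is unique if $h=\varepsilon$ or $v\notin Z$.

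**(c)** Every infinite path from $(q_0,\max)$ through the successive relations satisfies the parity condition.

**(d)** If $(X,v,Y)$ is an old demand of $u$ and the old label of $h\sigma$ lies in $X$, some $y\in N(h\sigma)$ has $\gamma(y)\in Y$.

The demands treated in (d) are dropped. All other old conditions ignore $R$. Finally, for each demand $(X,v,Y)$ of $v$ and each token $x$ with $\gamma(x)\in X$, node $u$ receives a new demand of type (S):

**(e)** If $h\neq\varepsilon$ and $x\in N(h)$, then for some $\sigma$ there is $(x,y)\in R(h\sigma)$ with $\gamma(y)\in Y$.

**Lemma 4.4.** *The new system is solvable iff the old one is. A regular solution of the new system yields one of the old system. If the old system has size $s$, the new one is computable in time $2^{\mathrm{poly}(s)}$.*

The difficulty is that unboundedly many $v$-histories lie over one $u$-history. Merging those with equal states can create infinite paths that violate the parity condition. Discarding some can destroy the witnesses for (K).

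The proof in Appendix B keeps two histories for each state. One of least signature shows how to continue. One of greatest signature shows how to get there. A token may then need several successors for the same letter, and the coin selects among them.

**Final step.** When only the root remains, there is one trace, and (S) is a condition on consecutive labels. We add its violations to the NBA for the complement of $W_o$. The solutions are now the words that this NBA rejects. Their existence is decidable in polynomial space, and an ultimately periodic one is a regular solution.

After $d$ steps the system has $d$-fold exponential size. Lemmas 4.3 and 4.4 thus prove Theorem 4.1. ∎

### Synthesis from knowledge specifications

We recall the setting of [13, 14]. An *environment* has a finite state set $S$, a set of initial states, and observation functions $O_1,\dots,O_k$ on $S$. Each agent has finitely many actions, and each state has a nonempty set of successors for every joint action. The environment is *hierarchical* if $O_{i+1}(s)$ determines $O_i(s)$ for all $i<k$.

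A *protocol* for agent $i$ maps its sequences of observations to nonempty sets of actions. CTL\*K extends LTL by a path quantifier $\exists$ and operators $K_i$. Both range over the runs of the joint protocol:

– $\exists\psi$ holds if $\psi$ holds now on some run with the same past;

– $K_i\psi$ holds if $\psi$ holds now on all runs with the same past $O_i$-observations.

A joint protocol *realizes* $\varphi$ if $\varphi$ holds initially on all its runs.

To *add coins* is to choose numbers $m_1,\dots,m_k$ and extend the state by strings $c_i\in\{0,1\}^{m_i}$. These are zero initially and take arbitrary values after every step. Agent $i$ also observes $c_1,\dots,c_i$. The specification does not mention the coins and must hold for all their outcomes.

**Theorem 4.5.** *Given a hierarchical environment and a CTL\*K formula, it is decidable whether coins can be added so that the formula becomes realizable. If so, the numbers $m_i$ and finite-state protocols can be computed. The same holds if one requires $m_1=0$, or protocols that are deterministic given the coins, or both.*

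*Proof.* Use the path $o<1<\dots<k+1$, with $\Delta_i=O_i(S)$ for $i\le k$ and $\Delta_{k+1}=S$. All nodes except $o$ are coin nodes. Omit node 1 from $Z$ if $m_1=0$ is required.

For each action of agent $i$, an unknown of sort $i$ says that the action is allowed. An axiom requires at least one allowed action, or exactly one in the deterministic case.

A further unknown $\mathit{run}$, of sort $k+1$, is defined by an axiom that uses $\mathsf Y$. It holds iff the last letter consists of a state and its observations, and one of the following is true:

– the history has length 1 and the state is initial;

– $\mathit{run}$ held one step earlier, and the state is a successor of the previous state under a joint action allowed then.

So $\mathit{run}$ describes the prefixes of runs and ignores the coin of node $k+1$. By the hierarchy, two such prefixes have the same projection to node $i$ iff agent $i$ cannot distinguish them. Hence the translation

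$$(\exists\psi)'=\mathsf E(\Box\mathit{run}\wedge\psi'),\qquad (K_i\psi)'=\neg\mathsf M_{i+1}\cdots\mathsf M_{k+1}\mathsf E(\Box\mathit{run}\wedge\neg\psi')$$

preserves truth on runs. Add the axiom $\mathit{first}\to\neg\mathsf E(\Box\mathit{run}\wedge\neg\varphi')$ and apply Theorem 4.1. ∎

## 5 Complexity-theoretic results

### Space bounds

Lemma 3.5 and Theorem 4.1 give the following.

**Corollary 5.1.** *Under the step semantics, both satisfiability problems are in 2EXPSPACE. The other decidable problems of Theorem 3.3 are in $(d{+}1)$-EXPSPACE, where $d$ is the height of $\mathcal A$.*

Let $\mathcal A_d$ have agents $a_0,\dots,a_d$ and audiences $\{a_j,\dots,a_d\}$ for $1\le j\le d+1$. The last audience is empty, so $\mathcal A_d$ is a chain of height $d$.

**Theorem 5.2.** *$\mathrm{SAT}^{\rm step}(\mathcal A_1)$ is 2EXPSPACE-complete, with or without signals. For every $d\ge1$, satisfiability with signals over $\mathcal A_d$ is $(d{+}1)$-EXPSPACE-complete under pobs, decr and incr.*

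In the reduction, each agent uses the traces of the next agent as timers. Every level increases the measurable distance exponentially. The reduction needs propositions that no agent sees, which the logic of [8, 4] does not have.

### Undecidability

**Theorem 5.3.**

1. *If $\mathcal A$ is not trivial, satisfiability without signals is undecidable under pobs, decr and incr.*
2. *If $\mathcal A$ is not a chain, satisfiability with or without signals is undecidable under public, pobs and incr.*
3. *If $\mathcal A$ is not laminar, satisfiability with or without signals is undecidable under decr.*

Part 1 stores a counter as a number of histories. It relies on a formula that prevents a history from branching, and Example 3.2 shows how signals defeat such a formula. Parts 2 and 3 encode tilings in ways that signals cannot disturb. The proofs are in Appendix C.

## 6 Conclusion

We have determined when finite standpoints can be synthesized from an SLTL formula, for every architecture and each of the five semantics of [1]. The decremental semantics shows the largest effect of signals: its decidable architectures grow from the trivial ones to all laminar ones. The same construction makes hierarchical synthesis with coins decidable for specifications that require ignorance as well as knowledge.

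Our lower bounds concern the architectures $\mathcal A_d$ and do not cover the public-history semantics. The exact complexity of each individual decidable architecture remains open. So does the variant of Theorem 4.5 in which the specification need only hold with probability one.

# Appendix

## A Proofs for Section 3

We prove Lemma 3.5.

**The tree.** For the step semantics, the root has one child $v(a)$ for each agent $a$, with alphabet $2^{P_a}$. All children are coin nodes. Nothing is observed under this semantics, so erasing signals or coins from the state labels changes no truth value. In particular, the two satisfiability problems coincide.

In all other cases $\mathcal A$ is laminar. The nodes are $o$ and the nonempty audiences, with larger audiences nearer the root. The alphabet $\Delta_A$ consists of the valuations of the propositions with audience $A$. If signals are allowed, put $Z=V\setminus\{o\}$ and identify $C_A$ with the valuations of the signals with audience $A$. Otherwise put $Z=\varnothing$. Let $v(a)$ be the smallest audience containing $a$, or $o$ if there is none. A $v(a)$-letter is then a valuation of exactly what $a$ sees.

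If $\mathcal A$ is a chain, let $t$ be its deepest node.

**The standpoints.** The family has one specification for each choice of initial labels $\iota_0$ and $(\iota_a)_a$. An unknown $\mathit{in}_a$ of sort $v(a)$ is subject to

$$\mathit{first}\to(\mathit{in}_a\leftrightarrow\text{the letter is }\iota_a),\qquad \mathit{in}_a\to(\mathit{first}\vee\mathsf Y\mathit{in}_a)\wedge\mathsf E\Box\mathit{in}_a .$$

The trace prefixes of a transition system with initial label $\iota_a$ satisfy these axioms. Conversely, a regular set satisfying them is the set of trace prefixes of a transition system. Its states are the pairs (DFA state, last letter) reached by words in the set.

**The modalities.** To each occurrence $\chi=\langle\!\langle a\rangle\!\rangle\psi$ we assign nodes $w\le e$. In the table, $b$ ranges over $a$ and the agents of the enclosing modalities.

| semantics | $w$ | $e$ |
|---|---|---|
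| step | $o$ | $v(a)$ |
| decr | deepest common ancestor of the $v(b)$ | $v(a)$ |
| pobs | $v(a)$ | $t$ |
| incr | deepest of the $v(b)$ | $t$ |
| public | $t$ | $t$ |

First consider the semantics other than public. The observation preserved by $\chi$ is exactly the $w$-history. Moreover $v(a)\le e$, and each maximal standpoint subformula $\xi$ of $\psi$ has its own node $w$ on the path to $e$.

Take an NBA for $\Box\mathit{in}_a\wedge\psi$, reading each $\xi$ as its translation $\xi'$. Let it guess the propositions that are not part of an $e$-letter, and call the result $\mathcal B_\chi$. Define
$$\chi'=\mathsf M_{w_1}\cdots\mathsf M_{w_r}\mathsf E\mathcal B_\chi ,$$
where $w,w_1,\dots,w_r=e$ is the path from $w$ to $e$.

The operators $\mathsf M$ choose a history with the same observation, and $\mathsf E$ chooses its future. The guessed propositions affect neither $\mathit{in}_a$ nor the formulas $\xi$. By induction, $\chi'$ therefore has the same truth value as $\chi$.

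Under public, the observation also contains the set $I$ of propositions with empty audience. By induction, the truth of $\chi$ depends only on the $t$-history and the current valuation $J\subseteq I$. We use one formula $\chi'_J$ for each $J$. Its automaton takes $J$ as its first guess, and reads $\xi'_{J'}$ at positions where it guesses $J'$.

Whenever $Z=\varnothing$ in a case listed in Theorem 3.3, we have $w=e=t$. So $\mathsf M$ is used only at coin nodes.

**The actual trace.** We must express that some word satisfies $\varphi$ at position 0. Build $\mathcal B_\varphi$ as above, without $\mathit{in}_a$ and with an unrestricted first guess. For step, use the axiom $\mathit{first}\to\mathsf E\mathcal B_\varphi$ of sort $o$. For the other semantics on a chain, require $\mathsf E\mathcal B_\varphi$ at the one-letter $t$-history given by $\iota_0$.

The remaining case is decr with signals. Introduce unknowns $f_p$ and $f_\chi$ of sort $o$, for all $p\in P$ and all maximal standpoint subformulas $\chi$ of $\varphi$. Require that they satisfy $\varphi$, read as an LTL formula, from the first position. Introduce unknowns $\mathit{act}_v$ of sort $v$, with the axiom $\mathit{act}_o$. For each child $v$ of a node $u$, add

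$$\mathit{act}_v\to(\mathit{first}\vee\mathsf Y\mathit{act}_v)\wedge(\delta_v\text{ agrees with the }f_p),\qquad \mathit{act}_u\to\mathsf M_v\mathit{act}_v .$$

For each maximal $\chi$, with node $w$, add $\mathit{act}_w\to(f_\chi\leftrightarrow\chi')$.

A word satisfying $\varphi$ gives an interpretation of these unknowns: $\mathit{act}_v$ holds on the prefixes of its projection to $v$.

Conversely, suppose the axioms hold. Proceed from the root. By König's lemma, over the trace chosen for $u$ there is a $v$-trace all of whose prefixes satisfy $\mathit{act}_v$. Distinct nodes contribute disjoint sets of propositions and signals. The chosen traces and the $f_p$ therefore combine into one word, and it satisfies $\varphi$.

Finally, in all cases a regular solution makes the set of words satisfying $\varphi$ effectively $\omega$-regular. We have seen that it is nonempty. Take for $\mathcal T_0$ a lasso that generates an ultimately periodic member. All alphabets, automata and sets of subformulas above have at most exponential size. ∎

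## B Proofs for Section 4

### B.1 Proof of Lemma 4.3

A label of $v$ contains one bit for each subformula of sort $v$. For each subformula $\mathsf E\mathcal B$ of this sort, it also contains a set $S$ of states of $\mathcal B$ and a set $T$ of pairs of states. Guards are evaluated on the bits. The language $W_v$ requires:

1. The bits of the axioms are true. The bits of tests, inherited formulas, Boolean combinations and formulas $\mathsf Y\theta$ obey their definitions.
2. If the bit of $\theta$ is true, so is the parent's bit of $\mathsf M_v\theta$, whenever the latter is a subformula.
3. If the bit of $\mathsf E\mathcal B$ is false, $\mathcal B$ rejects the suffix from the current position. If it is true, $S$ contains a state reached from an initial state by reading the current position.
4. Each $(b,b')\in T$ is a transition enabled at the current position, and $b'\in S$.
5. Every infinite path through successive relations $T$, starting at any position, visits accepting states infinitely often.

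An NBA of polynomial size can guess a violation. There are two kinds of demands. A true bit of $\mathsf M_w\theta$ demands a $w$-history whose bit of $\theta$ is true. A state $b\in S$ demands an extension whose relation $T$ contains a pair $(b,b')$.

In a solution of this system, the bits are the truth values, by induction on formulas. The only case that is not immediate is a true bit of $\mathsf E\mathcal B$. There, conditions 3 and 4 and the demands produce an infinite run, and condition 5 makes it accepting. This also proves the claim about regularity.

Conversely, take a solution of the specification and use the truth values as bits. Let $S(g)$ contain the states from which $\mathcal B$ accepts the sequence of proper extensions of $g$ along some trace. The pairs $(g,b)$ with $b\in S(g)$ form a graph under the transitions of $\mathcal B$. Every pair has a nonempty path to a pair with an accepting state. Select the first edge of a shortest such path, and let $T(g)$ collect the selected edges that enter $g$. Along selected edges the distance decreases until an accepting state is reached, so condition 5 holds. The other conditions and the demands hold by construction. ∎

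### B.2 Proof of Lemma 4.4

**From the new system to the old one.** Keep the coins and old labels of the remaining nodes. If $v\in Z$, choose $m_v$ large enough to regard $N$ as a subset of $C_v$. Fix an order on $N$.

We assign a token to each $v$-history, starting with $\mathit{tok}(\varepsilon)=(q_0,\max)$. Let $g'$ extend $g$ by one letter, let it lie over $h\sigma$, and let $(\delta,c)$ be the $v$-component of that letter. Consider the tokens $y$ with
$$(\mathit{tok}(g),y)\in R(h\sigma)\quad\text{and}\quad\delta(y)=\delta .$$
If $v\in Z$ and $c$ is one of them, put $\mathit{tok}(g')=c$. Otherwise take the least one. It exists by (b), since inductively $\mathit{tok}(g)\in N(h)$. Define $\lambda_v(g')=\gamma(\mathit{tok}(g'))$.

Every pair $(\mathit{tok}(g),y)\in R(h\sigma)$ is used by some extension of $g$ over $h\sigma$. If $v\in Z$ and $g\ne\varepsilon$, take the coin $c=y$. Otherwise use the uniqueness in (b). With (a), induction now gives
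$$\{\mathit{tok}(g):g\text{ lies over }h\}=N(h).$$
Hence (d) implies (K), and (e) implies (S). By (a), the tokens along a $v$-trace form the run of the DPA on its records. So (c) implies (U).

If the new solution is regular, a finite automaton computes $\mathit{tok}$, and the old solution is regular too.

**Signatures.** Now fix a solution of the old system. Let $q(g)$ be the state of the DPA after the records along $g$, and let $\Omega(g)$ be its priority.

For an odd priority $k$, write $g\succ_k g'$ if $g$ is a proper prefix of $g'$, $\Omega(g')=k$, and all histories strictly between them have priority at most $k$. An infinite $\succ_k$-chain would give a trace violating (U). So each $g$ has an ordinal rank $\mu_k(g)$ with respect to $\succ_k$.

The *signature* $\mu(g)$ is the tuple of these ranks. Tuples are ordered lexicographically, with larger $k$ more significant. Write $\alpha\trianglerighteq_\ell\beta$ if $\alpha\ge\beta$ after the entries with $k<\ell$ are deleted, with strict inequality when $\ell$ is odd. Three properties follow.

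(i) If $g'$ extends $g$ by one letter, then $\mu(g)\trianglerighteq_{\Omega(g')}\mu(g')$. Indeed, for odd $k\ge\Omega(g')$, the relation $g'\succ_k g''$ implies $g\succ_k g''$. If $k=\Omega(g')$, then also $g\succ_k g'$.

(ii) If $\alpha'\ge\alpha\trianglerighteq_\ell\beta\ge\beta'$, then $\alpha'\trianglerighteq_\ell\beta'$.

(iii) If $\alpha_0\trianglerighteq_{\ell_1}\alpha_1\trianglerighteq_{\ell_2}\cdots$, then the largest $\ell$ occurring infinitely often is even. Otherwise the truncations at $\ell$ would eventually never increase, and would decrease infinitely often.

**From the old system to the new one.** Keep the coins and old labels. For a $u$-history $h$, let $Q(h)=\{q(g):g\text{ lies over }h\}$. Only finitely many histories lie over $h$. For each $q\in Q(h)$ we can therefore choose, among those with state $q$, a history $g_{\min}(h,q)$ of least signature and a history $g_{\max}(h,q)$ of greatest signature.

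For a first letter $\sigma$, let $R(\sigma)$ consist of the pairs $((q_0,\max),(q(g),\max))$ with $g$ over $\sigma$. For $h\ne\varepsilon$, let $R(h\sigma)$ consist of two kinds of pairs.

– *Forward pairs.* For each $(q,m)\in N(h)$ and each one-letter extension $g'$ of $g_{\min}(h,q)$ over $h\sigma$, include $((q,m),(q(g'),\min))$.

– *Backward pairs*, only if $v\in Z$. For each $q'\in Q(h\sigma)$, let $g$ be $g_{\max}(h\sigma,q')$ without its last letter, and include $((q(g),\max),(q',\max))$.

By induction, $N(h)\subseteq Q(h)\times\{\min,\max\}$. If $v\in Z$, then also $N(h)\supseteq Q(h)\times\{\max\}$. This gives (a). It gives (d) as well, because demands of type (K) concern only coin nodes.

The initial and forward pairs give (b). Uniqueness holds where required, since there $\sigma$ and $\delta$ determine the extension. Condition (e) follows from (S) at $g_{\min}(h,q)$.

For (c), give the token $(q,m)$ at $h$ the weight $\mathrm{wt}_h(q,m)=\mu(g_m(h,q))$. Let $(x,y)\in R(h\sigma)$ with $h\ne\varepsilon$, and let $\ell$ be the priority of $y$. For a forward pair, (i) gives
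$$\mathrm{wt}_h(x)\ \ge\ \mu(g_{\min}(h,q))\ \trianglerighteq_\ell\ \mu(g')\ \ge\ \mathrm{wt}_{h\sigma}(y).$$
For a backward pair, it gives
$$\mathrm{wt}_h(x)\ \ge\ \mu(g)\ \trianglerighteq_\ell\ \mu(g_{\max}(h\sigma,q'))\ =\ \mathrm{wt}_{h\sigma}(y).$$
By (ii) and (iii), every infinite path satisfies the parity condition.

**Size.** There are $2^{\mathrm{poly}(s)}$ tokens and new demands, and $R$ takes $|N|^2$ bits. An NBA detects a violation of (a), (b) or (d) by remembering at most one token. It detects a violation of (c) by guessing a path and an odd priority. The new system can thus be written down in time $2^{\mathrm{poly}(s)}$. ∎

## C Proofs for Section 5

We repeatedly use the following observation. If $\langle\!\langle a\rangle\!\rangle\mathit{true}$ holds at position 0, then an outermost $[\![a]\!]$ at position 0 covers all traces of $\mathcal T_a$, because they share their first letter. Agents that a formula does not mention receive arbitrary systems.

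### C.1 Proof of Theorem 5.2

Corollary 5.1 gives the upper bounds. For hardness we use nested counters in the manner of [19].

Call a pair $(x,y)$ of propositions *$L$-delayed* on a word if, for all $t$,
$$y\text{ holds at }t\iff t>L\text{ and }x\text{ holds at }t-L .$$
Let $L_{d+1}=n$ and $L_j=L_{j+1}2^{L_{j+1}}$. Given a deterministic machine with $(d{+}1)$-fold exponential space and an input, choose $n$ polynomially large so that a configuration and a separator fit into $L_0$ cells.

**Data.** Propositions of *level $j$* have audience $\{a_j,\dots,a_d\}$. For each configuration symbol, take a proposition of level 1 and a partner of level 1. These are the *data* propositions, and $\Pi_0$ is the set of these pairs.

There is a polynomial-size LTL formula $\mathit{Acc}$ which, provided that $\Pi_0$ is $L_0$-delayed, says that positions $1,2,\dots$ list an accepting computation in blocks of length $L_0$. The first block consists of the positive positions where no partner holds, and must be the initial configuration. Each later symbol is determined by the partners at the previous, current and next positions. The accepting configuration must occur, and then repeats forever.

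**Timers.** Each level $j$, for $1\le j\le d+1$, has its own propositions $\mathit{start}$, $\mathit{mark}$, $\mathit{mark}'$, $\mathit{bit}$, $\mathit{bit}'$, $\mathit{carry}$, $\mathit{end}$, $\mathit{on}$ and $\mathit{early}$. Put $\Pi_j=\{(\mathit{mark},\mathit{mark}'),(\mathit{bit},\mathit{bit}')\}$.

The LTL formula $\mathit{Timer}_j$ says that all these propositions are false at 0, that $\mathit{start}$ holds at most once, and that for $t\ge1$:

$$\begin{aligned}
\mathit{mark}_t&=\mathit{start}_t\vee\mathit{mark}'_t, &
\mathit{carry}_t&=\mathit{mark}_t\vee(\mathit{carry}_{t-1}\wedge\mathit{bit}'_{t-1}),\\
\mathit{bit}_t&=\mathit{bit}'_t\oplus\mathit{carry}_t, &
\mathit{end}_t&=\mathit{on}_{t-1}\wedge\mathit{mark}_t\wedge\mathit{carry}_{t-1}\wedge\mathit{bit}'_{t-1},\\
\mathit{early}_t&=\mathit{on}_t\wedge\mathit{start}_1, &
\mathit{on}_t&=\mathit{start}_t\vee(\mathit{on}_{t-1}\wedge\neg\mathit{end}_t).
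\end{aligned}$$

Suppose that $\Pi_j$ is $L_j$-delayed. Then $\mathit{start}$ determines all other timer propositions, and they stay false if it never holds. If it holds at $t_0$, the $i$-th block of length $L_j$ from $t_0$ spells $i$ modulo $2^{L_j}$, least significant bit first. So $\mathit{end}$ holds exactly at $t_0+L_{j-1}$. Also, $\mathit{early}$ holds exactly at $1,\dots,L_{j-1}$ if $t_0=1$, and nowhere otherwise.

The formula $\mathit{Check}_j$ says two things about each $(x,y)\in\Pi_{j-1}$. First, $y$ is false wherever $\mathit{early}$ holds. Second, the value of $y$ at $\mathit{end}$ equals the value of $x$ at $\mathit{start}$. Let $\theta_j=\mathit{end}\vee\mathit{early}$ at level $j$. We obtain:

(∗) If $\mathit{Timer}_j$ and $\mathit{Check}_j$ hold, $\Pi_j$ is $L_j$-delayed, and $\theta_j$ holds at $t$, then $\Pi_{j-1}$ satisfies the $L_{j-1}$-delay equation at $t$.

**The formula.** Let $\varphi$ be the conjunction of:

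1. $\mathit{Acc}$, and the statement that the first letter is empty;
2. $\langle\!\langle a_j\rangle\!\rangle\mathit{true}\wedge[\![a_j]\!](\mathit{Timer}_j\wedge\mathit{Check}_j)$, for $1\le j\le d$;
3. $[\![a_d]\!]\big((\mathit{Timer}_{d+1}\wedge\Pi_{d+1}\text{ is }n\text{-delayed})\to\mathit{Check}_{d+1}\big)$;
4. $[\![a_j]\!]{\bigcirc}\Box\langle\!\langle a_j\rangle\!\rangle\langle\!\langle a_{j+1}\rangle\!\rangle\theta_{j+1}$, for $0\le j<d$;
5. $\Box(\langle\!\langle a_0\rangle\!\rangle\langle\!\langle a_1\rangle\!\rangle\ell\to\ell)$, for every literal $\ell$ over the data.

This has polynomial size. Consider pobs, decr or incr, or step with $d=1$. Conjunct 4 says that for each trace of $\mathcal T_{a_j}$ and each $t\ge1$, some trace of $\mathcal T_{a_{j+1}}$ agrees with it on $P_{a_j}$ up to $t$ and satisfies $\theta_{j+1}$ at $t$. Conjunct 5 says that all traces of $\mathcal T_{a_1}$ carry the actual data.

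Take a model, possibly with signals. In conjunct 3 the propositions of level $d+1$ range freely, so the timer can start at any positive time. By (∗), $\Pi_d$ is $L_d$-delayed on all traces of $\mathcal T_{a_d}$. By conjuncts 2 and 4 and (∗), downward induction shows that $\Pi_j$ is $L_j$-delayed on all traces of $\mathcal T_{a_j}$, for $j\ge1$. The same argument and conjunct 5 show that $\Pi_0$ is $L_0$-delayed on every actual trace. So the machine accepts.

Conversely, an accepting computation gives an ultimately periodic data word. Let $\mathcal T_0$ generate it, with all other propositions false. For $j\ge1$, let $\mathcal T_{a_j}$ generate it together with correct timers of levels $1,\dots,j$, each started independently at a positive time or never. Timers need finite memory, so these are finite systems. They form a model without signals. ∎

### C.2 Proof of Theorem 5.3, part 1

We use lossy counters with a budget, following [12, 14]. Choose $A\in\mathcal A$ with agents $b\in A$ and $a\notin A$. All propositions get audience $A$, so $P_b=P$ and $P_a=\varnothing$.

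Two facts hold under all three semantics. For propositional $\theta$, the outermost formula $\mathit{Some}(\theta)=\langle\!\langle a\rangle\!\rangle\langle\!\langle b\rangle\!\rangle\theta$ holds at $n$ iff some trace of $\mathcal T_b$ satisfies $\theta$ at $n$. Outside the scope of $a$, the formula $\langle\!\langle b\rangle\!\rangle{\bigcirc}\ell$ says that $\ell$ is a possible next letter in $\mathcal T_b$ after the current history.

Take a deterministic two-counter machine that starts with zero counters and empties them before halting. Add a counter 0 as a reservoir. We form a finite graph of *commands*:

– An increment of counter $i$ becomes "move from 0 to $i$", and a decrement becomes "move from $i$ to 0". A zero branch becomes "test $i$".

– The program is preceded by tests of counters 1 and 2. The command $\mathit{halt}$ leads back to the first of these tests.

– An initial command $\mathit{grow}$ leads to itself and to that first test.

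The propositions are the commands and $t_i,\dagger_i$ for $i=0,1,2$. We say that $\mathit{grow}$ *creates* $t_0$, and that a move to $j$ creates $t_j$. The formula states:

1. The actual trace is a path of commands from $\mathit{grow}$ that visits $\mathit{halt}$ infinitely often, and $\Box\langle\!\langle b\rangle\!\rangle\mathit{true}$ holds.
2. Under $[\![b]\!]\Box$, each letter has at most one proposition, and the possible next letters are as follows. After a command they are exactly one command and the $t_j$ it creates, if any. After $t_i$ there is exactly one, either $t_i$ or $\dagger_i$. After $\dagger_i$ or the empty letter there is only the empty letter.
3. On the actual trace, a move from $i$ implies ${\bigcirc}\mathit{Some}(\dagger_i)$, and a test of $i$ implies $\neg\mathit{Some}(t_i)$.

In a model, the actual trace is the only trace of $\mathcal T_b$ that consists of commands. Let $c_i(n)$ be the number of distinct trace prefixes that end in $t_i$ at position $n$. Let $k_i(n)\le c_i(n)$ count those followed by $\dagger_i$. Then
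$$c_i(n+1)=c_i(n)-k_i(n)+[\text{the command at }n\text{ creates }t_i].$$
A move from $i$ forces $k_i(n)\ge1$, and a test of $i$ forces $c_i(n)=0$.

After the last $\mathit{grow}$, the sum $c_0+c_1+c_2$ never increases, so it is eventually constant. From then on each move transfers exactly one unit, and nothing else changes. Any later segment from the two initial tests to $\mathit{halt}$ is therefore a halting computation.

Conversely, suppose that the machine halts and the sum of its counters never exceeds $m\ge1$. Take the command lasso that performs $\mathit{grow}$ $m$ times and then repeats the computation. The exact counter values depend only on the position $\pi$ in the lasso.

Add states $(\pi,i,k)$, labeled $t_i$, for $1\le k\le c_i(\pi)$. A command creating $t_j$ has an extra transition to the state for the new top index of counter $j$. A state $(\pi,i,k)$ moves to $\dagger_i$ if the command at $\pi$ moves from $i$ and $k=c_i(\pi)$. Otherwise it advances $\pi$. Each $\dagger_i$ leads to a sink with empty label. This system $\mathcal T_b$, with the lasso as $\mathcal T_0$, is a model. ∎

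### C.3 Proof of Theorem 5.3, parts 2 and 3

The domino systems that have a doubly periodic tiling of the plane are recursively inseparable from those that have no tiling [9; 3, Section 3.1]. By compactness, a system that tiles arbitrarily large squares tiles the plane. It therefore suffices to construct formulas with two properties:

– a periodic tiling gives a model without signals;

– a model, possibly with signals, gives tilings of all triangles $\{(m,t):1\le m\le t\le n\}$.

Choose incomparable $A,B\in\mathcal A$, with $a\in A\setminus B$ and $b\in B\setminus A$. For part 3, choose them to have a common agent $c$. Let $X$ and $Y$ be two copies of $\mathit{Tiles}\times\{0,1\}$, used as propositions with audiences $A$ and $B$ respectively.

A *column starting at $m$*, for $1\le m\le\infty$, is a word that is empty before $m$ and has exactly one proposition at each position from $m$ on. Its bit must be constant and its consecutive tiles vertically compatible. Being a column is definable in LTL.

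A periodic tiling $\tau$ gives columns $x_m$ over $X$ and $y_m$ over $Y$, with tile $\tau(m,t)$ and bit $m\bmod 2$ at each $t\ge m$. The sets $\{x_m:1\le m\le\infty\}$ and $\{y_m:1\le m\le\infty\}$ are the trace sets of finite systems, which count modulo an even period. We use them as $\mathcal T_a$ and $\mathcal T_b$ in both parts, with the actual trace $\varnothing^\omega$.

**Part 2.** We adapt [16]. Put $\alpha=\langle\!\langle a\rangle\!\rangle\mathit{true}$ and $\beta=\langle\!\langle b\rangle\!\rangle\mathit{true}$. In these three semantics, a modality for $a$ preserves at least everything that $a$ sees. So, in every context, $\alpha$ says that $a$'s view of the history is a trace prefix of $\mathcal T_a$. Similarly, $\langle\!\langle a\rangle\!\rangle{\bigcirc}\ell$ says that this prefix can be continued with $X$-part $\ell$ and some values of the signals.

The formula states that the first letter is empty, that $\alpha\wedge\beta$ holds, and the following.

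1. Under $[\![a]\!]$, the $X$-part is a column. Whenever it is currently empty, both an empty and a nonempty $X$-part are possible next.
2. $[\![b]\!]\Box\big((\langle\!\langle a\rangle\!\rangle{\bigcirc}\ell\wedge{\bigcirc}\ell)\to{\bigcirc}\alpha\big)$, for each $X$-part $\ell$ with at most one proposition.
3. Conditions 1 and 2 also hold with $a,X,\alpha$ exchanged for $b,Y,\beta$.
4. $[\![a]\!](\Box\beta\to\mathit{Match})$.

Here $\mathit{Match}$ says that columns which start together are equal. It also says that if the $Y$-column starts one step after the $X$-column, their tiles are horizontally compatible from then on.

Without signals, condition 2 is valid. The systems obtained from a periodic tiling therefore form a model.

Now take any model. Choose a word $\rho$ with empty first letter that projects to a trace of $\mathcal T_b$. We keep its signals fixed throughout.

For each $m\ge1$, rewrite the $X$-part of $\rho$ into a column $x_m$ starting at $m$, one position at a time. Suppose that $\alpha$ holds at $t$. By condition 1 and totality, some $\ell$ is possible next that is empty if $t+1<m$ and nonempty otherwise. Write $\ell$ at position $t+1$. Agent $b$ does not see $X$, so the word still projects to a trace of $\mathcal T_b$. Condition 2 gives $\alpha$ at $t+1$. The limit $\rho[X:=x_m]$ thus projects to a trace of $\mathcal T_a$.

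Apply the symmetric argument to $\rho[X:=x_1]$, obtaining columns $y_m$ with the same signals. Since $a$ does not see $Y$ and $b$ does not see $X$, every word $\rho[X:=x_m,Y:=y_{m'}]$ projects to traces of both systems. By condition 4, $x_m$ equals $y_m$ and is horizontally compatible with $y_{m+1}$. So the columns $x_m$ tile all triangles.

**Part 3.** We use chains of indistinguishable histories, as in [10]. Let $\mathit{same}$ say that the current $X$-part and $Y$-part are nonempty and have equal bits. Let $\mathit{next}$ say that the $X$-part is nonempty and $\mathit{same}$ fails. The formula states:

1. $\langle\!\langle c\rangle\!\rangle{\bigcirc}\mathit{same}$.
2. Under $[\![c]\!]$, both parts are columns. Either they are equal, or the $Y$-column starts one step after the $X$-column, has the opposite bit, and is horizontally compatible with it.
3. $[\![c]\!]\Box(\mathit{same}\to\langle\!\langle a\rangle\!\rangle\langle\!\langle c\rangle\!\rangle\mathit{next})$.
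4. $[\![c]\!]\Box(\text{the }Y\text{-part is nonempty}\to\langle\!\langle b\rangle\!\rangle\langle\!\langle c\rangle\!\rangle\mathit{same})$.

Under decr, both inner modalities of condition 3 have observation set $P_a\cap P_c$, which contains $X$ and is disjoint from $Y$. Those of condition 4 have observation set $P_b\cap P_c$, which contains $Y$ and is disjoint from $X$.

For a periodic tiling, let $\mathcal T_c$ generate the pairs $(x_m,y_m)$ and $(x_m,y_{m+1})$, together with $\varnothing^\omega$. A finite system does this, and we obtain a model.

Conversely, take any model and fix $n$. By conditions 1 and 2, some trace of $\mathcal T_c$ has equal columns starting at 1. Suppose that a trace has equal columns starting at $m<n$. Condition 3 at time $n$ gives a trace with the same $X$-part up to $n$, whose $Y$-column starts at $m+1$ and is horizontally compatible with it. Condition 4 at time $n$ then gives a trace with that $Y$-part up to $n$ and with equal columns.

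Repeating this produces $n$ compatible columns, which tile the triangle of size $n$. ∎
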